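\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem*{corollary*}{Corollary}
\newtheorem*{lemma*}{Lemma}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tY}{{\widetilde Y}}

\begin{document}

\title{A short proof of Cerf's exponential inequality\\
for Feller Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the empirical measure of the first $n$ visits of a Feller Markov chain
to a compact subset of a separable metric space. Cerf gave an exponential bound,
valid for every $n$, on the probability that this measure lies in a closed
convex set, after an infimum is taken over the starting point. We give a short
proof of his theorem under the same hypotheses. It uses neither a minimax
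theorem nor a large deviations upper bound. We condition the chain on the rare
event and apply Jensen's inequality to the martingale of Donsker and Varadhan.
\end{abstract}

Many exponential inequalities for Markov chains deal with the average of one
observable, under some assumption of ergodicity. Examples are the Hoeffding
bounds of Le\'on and Perron \cite{LP} and the Chernoff bounds of Moulos and
Anantharam \cite{MA}; see also Kachaiev \cite{KA} for a recent short proof of
Hoeffding bounds. The upper bound of Donsker and Varadhan \cite{DV} deals with
the whole empirical measure and needs no ergodicity, but it is asymptotic.
Berestycki and Cerf \cite{BC} found a non--asymptotic counterpart, for convex
sets, in the case of the simple random walk observed on a finite subset of
$\mathbb Z^d$. Cerf \cite{CE} then treated Feller chains observed on a compact
set, by combining the martingale of \cite{DV} with Fan's minimax theorem
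\cite{FA}.

This note gives a simpler proof of Cerf's theorem. The exponent in the theorem
is an infimum over measures of a supremum over test functions. The proof in
\cite{CE} reaches these two operations in the opposite order and has to exchange
them. Here we construct a single measure which works for all the test functions,
so that there is nothing to exchange.

The ingredients are classical, and only their combination is our contribution.
The martingale comes from \cite{DV}, and the way it is stopped comes from
\cite{BC,CE}. Supermultiplicativity for convex sets is a standard tool, see
\cite[chapter IV]{DS}, and it is discussed in \cite{CE} for compact state
spaces. The mean of the empirical measure given the rare event was used by
Csisz\'ar \cite{CS} to prove his form of Sanov's upper bound for independent
variables. Limit points of averaged laws go back to Krylov and Bogolyubov
\cite{KB}, and related limits underlie the approach of Dupuis and Ellis
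\cite{DE} to large deviations.
\smallskip

\noindent
{\bf The model.}
The setting is that of \cite{CE}. We consider a time--homogeneous Markov chain
$(X_t)_{t\geq 0}$ on a separable metric space $X$. When it starts at $x$, its
law is $P_x$ and the corresponding expectation is $E_x$. We write
$\pi u(x)=E_x(u(X_1))$ and we assume the Feller property: $\pi u$ is continuous
whenever $u$ is bounded and continuous.

We fix a non--empty compact set $Y\subset X$, together with a Borel set
$\tY\supset Y$ such that
\begin{equation}
\label{exit}
\forall y\in Y\qquad P_y(X_1\in\tY)\,=\,1\,.
\end{equation}
For $n\geq 1$, let $\tau(Y,n)$ be the instant following the $n$--th visit to
$Y$, where a visit at time $0$ counts, and let $\tau(Y,n)=\infty$ if there are
fewer than $n$ visits. The empirical measure of the first $n$ visits is
$$
L_n^Y\,=\,\frac1n\sum_{0\leq t<\tau(Y,n)}1_{\{X_t\in Y\}}\,\delta_{X_t}\,.
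$$
The Borel probability measures on $Y$ form a space $\cM(Y)$ which is compact and
metrizable for the weak topology \cite{BI}. The measure $L_n^Y$ belongs to
$\cM(Y)$ exactly when $\tau(Y,n)$ is finite. We write $\mu(f)$ for
$\int_Y f\,d\mu$. The class $\cS^*(Y)$ of the test functions consists of the
bounded continuous functions $u$ on $X$ such that $\inf u>0$ and $u\geq\pi u$ on
$X\setminus Y$. The rate function is
$$
\forall\mu\in\cM(Y)\qquad
I(\mu)\,=\,\sup_{u\in\cS^*(Y)}\,\mu\Big(\ln\frac{u}{\pi u}\Big)\,.
$$

\begin{theorem*}[Cerf \cite{CE}]
In the above setting, let $C\subset\cM(Y)$ be closed and convex. Then
$$
\forall n\geq 1\qquad
\inf_{x\in\tY}\,P_x\big(L_n^Y\in C\big)\,\leq\,
\exp\Big(-n\,\inf_{\mu\in C}\,I(\mu)\Big)\,.
$$
\end{theorem*}

\noindent
The chain may be transient, and $\tY$ need not be compact. When $X$ is compact,
we may take $Y=\tY=X$. Every positive continuous function is then a test
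function, $I$ is the functional of Donsker and Varadhan, and we recover the
corollary stated in \cite{CE}.

\begin{corollary*}
For a Feller chain on a compact metric space $X$ and a closed convex set
$C\subset\cM(X)$,
$$
\forall n\geq 1\qquad
\inf_{x\in X}\,P_x\Big(\frac1n\sum_{t=0}^{n-1}\delta_{X_t}\in C\Big)\,\leq\,
\exp\Big(-n\,\inf_{\mu\in C}\,I(\mu)\Big)\,.
$$
\end{corollary*}

\noindent
Two arguments appear in \cite{CE}. The first one is given for the corollary
only. It uses supermultiplicativity and a subadditive lemma to reduce the
statement to the upper bound of \cite{DV}, whose proof, as Cerf points out, has
its own exchange of an infimum and a supremum. The second one proves the
theorem. It removes the boundary terms of the martingale by optimizing the
starting point, passes to the variable $\ln u$, shows with H\"older's inequality
that the new class of test functions is convex, and invokes the minimax theorem.
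The proof below keeps the supermultiplicativity and the crudest form of the
martingale estimate, and it replaces the other steps by Jensen's inequality and
the extraction of a subsequence. It handles one test function at a time, so it
needs no structure on $\cS^*(Y)$ and no covering of $C$.

We shall use the following well--known fact. We recall the usual argument, see
for instance the proof of \cite[lemma C.2]{LA}.

\begin{lemma*}
If $L$ is a random element of a closed convex set $C\subset\cM(Y)$, then its
mean, that is, the measure $B\mapsto E(L(B))$, belongs to $C$.
\end{lemma*}

\noindent
Indeed, the averages of independent copies of $L$ lie in $C$. By the law of
large numbers, applied to a countable dense family of continuous functions on
$Y$, they almost surely converge weakly to the mean of $L$, and $C$ is closed.
\medskip

We now prove the theorem. We fix $n\geq1$ and we set
$$
p\,=\,\inf_{z\in\tY}\,P_z\big(L_n^Y\in C\big)\,.
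$$
We may assume that $p>0$, and it is enough to find $\mu\in C$ such that
$nI(\mu)\leq-\ln p$. We fix any point $x\in Y$ and, for $k\geq 1$, we set
$$
\tau_k\,=\,\tau(Y,kn)\,,\qquad A_k\,=\,\big\{\,L_{kn}^Y\in C\,\big\}\,.
$$
Suppose that $A_k$ occurs. The stopping time $\tau_k-1$ is then finite and
$X_{\tau_k-1}\in Y$, so that $X_{\tau_k}\in\tY$ almost surely, by~\eqref{exit}.
If, in addition, the next $n$ visits to $Y$ take place and their empirical
measure $L'$ is in $C$, then $L_{(k+1)n}^Y=(kL_{kn}^Y+L')/(k+1)$ is in $C$, by
convexity. The strong Markov property thus gives
$$
P_x(A_{k+1})\,\geq\,E_x\big(1_{A_k}\,P_{X_{\tau_k}}(A_1)\big)
\,\geq\,p\,P_x(A_k)\,.
$$
Since $P_x(A_1)\geq p$, we obtain
\begin{equation}
\label{low}
\forall k\geq 1\qquad P_x(A_k)\,\geq\,p^k\,.
\end{equation}
By the lemma, the conditional means
$$
\mu_k\,=\,E_x\big(L_{kn}^Y\,\big|\,A_k\big)
$$
belong to the compact set $C$. Let $\mu\in C$ be the limit of a subsequence of
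$(\mu_k)_{k\geq 1}$.

It remains to bound $I(\mu)$. Let $u\in\cS^*(Y)$ and let $f=\ln(u/\pi u)$. The
function $f$ is bounded, it is continuous by the Feller property, and it is
non--negative outside $Y$. Since $e^f\pi u=u$, the process
$$
M_t\,=\,u(X_t)\,\exp\big(f(X_0)+\cdots+f(X_{t-1})\big)\,,\qquad t\geq 0\,,
$$
is a positive martingale. Hence $E_x(M_{\tau_k}1_{A_k})\leq u(x)$, by optional
stopping at $t\wedge\tau_k$ and Fatou's lemma. On $A_k$, discarding the terms
$f(X_t)$ with $X_t\notin Y$ gives
$M_{\tau_k}\geq(\inf u)\exp\big(kn\,L_{kn}^Y(f)\big)$. Therefore
$$
\frac{u(x)}{\inf u}
\,\geq\,P_x(A_k)\,E_x\Big(\exp\big(kn\,L_{kn}^Y(f)\big)\,\Big|\,A_k\Big)
\,\geq\,\Big(p\,e^{n\mu_k(f)}\Big)^k\,,
$$
where the last step uses~\eqref{low} and Jensen's inequality. We take $k$--th
roots and we let $k$ go to $\infty$ along the subsequence. This yields
$p\,e^{n\mu(f)}\leq 1$, that is,
$$
n\,\mu\Big(\ln\frac{u}{\pi u}\Big)\,\leq\,-\ln p\,.
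$$
The measure $\mu$ was chosen before $u$. Taking the supremum over
$u\in\cS^*(Y)$, we get $nI(\mu)\leq-\ln p$, and the theorem is proved.\qed

\end{document}
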